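\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{setting}{Setting}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\err}{err}

\title{Limits of the Stable Blanket under\\ a Single Intervention on a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

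\maketitle

\begin{abstract}
The stable blanket of a cyclic structural causal model treats each strongly connected component (SCC) as a unit. No intervention may act on the SCC of the response, and the SCC of a child is discarded as soon as one of its members is intervened on. We ask whether these restrictions can be relaxed when only one variable is intervened on and the other mechanisms are fixed and analytic. The \emph{response curve} of the target records the values that its parents would take if the target were held at each possible value. A new mechanism for the target receives only the current values of its parents and an independent noise. We prove that it can nevertheless give the target any prescribed conditional density given the entire response curve, while the equations keep a unique solution almost surely. The proof is a Nikodym-type construction for an arbitrary probability law on analytic curves. It yields an exact formula for the worst-case risk of every predictor, with or without hidden variables. For generic additive-noise mechanisms, on every graph, the curve determines all other noise variables of the SCC. We deduce that neither restriction can be removed for any one of these models, and that the worst-case excess risk of a regression using the intervened SCC equals its full worst-case risk. Finally, we construct a model in which the empty stable blanket is minimax, although one fixed classifier is almost perfect under all piecewise smooth interventions.
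\end{abstract}

\section{Introduction}

A regression can be transferred to a new environment if the conditional law of the response $Y$ given the chosen predictors stays the same. For acyclic structural causal models (SCMs), \cite{Pfister21} identified the most predictive set for which the graph guarantees this, and called it the stable blanket. Xiang \cite{Xiang26} extended the construction to hidden variables and cycles. With cycles, the extension makes two restrictions. Interventions must avoid the strongly connected component (SCC) of $Y$. Moreover, if they reach the SCC of a child of $Y$, then that component and all its descendants are removed. Figure~\ref{fig:1} shows both situations. In each graph, the intervention changes neither the mechanism of $Y$ nor that of its child. It is therefore natural to expect that, for well-behaved mechanisms, a regression on the neighbors of $Y$ is at least approximately stable.

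\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth, thick,
 obs/.style={circle,draw,minimum size=9mm,inner sep=0pt},
 int/.style={rectangle,draw,minimum size=8mm,inner sep=0pt}]
\node[obs,double] (y) at (0,1.3) {$Y$};
\node[obs] (a) at (1.5,2.4) {$X^1$};
\node[obs] (b) at (3,1.3) {$X^2$};
\node[obs] (c) at (2.4,-0.3) {$X^3$};
\node[obs] (d) at (0.6,-0.3) {$X^4$};
\node[int] (i) at (4.6,1.3) {$I$};
\draw[->] (y)--(a); \draw[->] (a)--(b); \draw[->] (b)--(c);
\draw[->] (c)--(d); \draw[->] (d)--(y); \draw[->] (i)--(b);
\node[obs,double] (y2) at (7,1.3) {$Y$};
\node[obs] (a2) at (8.7,1.3) {$X^1$};
\node[obs] (b2) at (10.7,1.3) {$X^2$};
\node[int] (i2) at (12.3,1.3) {$I$};
\draw[->] (y2)--(a2); \draw[->] (i2)--(b2);
\draw[->,bend left=22] (a2) to (b2);
\draw[->,bend left=22] (b2) to (a2);
\end{tikzpicture}
\caption{Left: the cycle of \cite[Figure~2]{Xiang26}, with an intervention that is excluded there. Right: an intervention on the SCC of a child, for which the stable blanket is empty. The sets $\{X^1,X^4\}$ and $\{X^1,X^2\}$, respectively, $d$-separate $I$ from $Y$.}
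\label{fig:1}
\end{figure}

This paper shows that the expectation is false. Let $X^t$ be the target of the intervention, and let $\gamma(b)$ be the value that its parents would take if $X^t$ were held at $b$. The curve $\gamma$ is random because it depends on the noise of the other variables. An intervention installs a mechanism $h$ with independent noise $\eta$, and the new value of $X^t$ solves
\begin{equation}\label{eq:root}
b=h(\gamma(b),\eta).
\end{equation}
If $X^t$ lies on no cycle, then $\gamma$ is constant and $X^t$ can depend on the system only through its parents. On a cycle, we show that the solution of \eqref{eq:root} can be given any conditional density given the whole curve, provided that the curve is analytic. Typically the curve determines all other noise variables of the SCC. The intervention then acts as if it observed these variables.

Earlier work explains why cycles need a separation criterion of their own. Spirtes \cite{Spirtes95} gave a nonlinear cyclic model in which $d$-separation fails, and $\sigma$-separation was developed in \cite{Forre17,Bongers21} as a valid replacement. Such a counterexample concerns particular mechanisms. It does not describe what interventions can do to a given model, or how much they can harm a predictor. Stable-blanket predictors under strategically chosen interventions are studied in \cite{Kuhne26} for acyclic models.

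Our method comes from geometric measure theory. Nikodym \cite{Nikodym27} constructed a set of full measure in the square, each point of which lies on a line that meets the set nowhere else. By point--line duality, there is a large family of lines, each of which has a point on no other line of the family. This phenomenon and the associated covering theorems were developed by Davies \cite{Davies52}, by Falconer \cite{Falconer86}, for general measures by Cs\"ornyei \cite{Csornyei01}, and for copies of a fixed curve in \cite{Chang19,Chang23}. We borrow the ``Venetian blind'' construction from this literature. Our application needs three further properties. The curves have an arbitrary, possibly infinite-dimensional, law. The point selected on each curve has an exactly prescribed distribution. Finally, the selected points lie on the graph of a function $h$. To our knowledge, neither this geometric statement nor its causal consequences have appeared before.

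\paragraph{Contribution}
First, we characterize the environments generated by one intervention on a cycle and obtain the exact worst-case risk of every predictor (Theorem~\ref{thm:main} and Corollary~\ref{cor:risk}). Second, we show that both restrictions of \cite{Xiang26} are necessary for each individual model in a generic class (Proposition~\ref{prop:generic} and Theorem~\ref{thm:exact}). Third, we show that approximate stability fails as strongly as possible in this class (Theorem~\ref{thm:split}). Finally, we give a model in which the stable blanket is minimax, yet can be improved from chance level to almost perfect accuracy once the interventions are assumed to be piecewise smooth (Theorem~\ref{thm:example}).

\paragraph{Outline}
Section~2 introduces the notation and the setting. Section~3 constructs the interventions. Section~4 derives the consequences for stable sets, and Section~5 compares general interventions with piecewise smooth ones. Section~6 discusses the scope of the results.

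\section{Preliminaries}

\subsection{Directed Graphs and Stable Blankets}

An SCM consists of assignments $X^v=f_v(X^{pa(v)},\varepsilon_v)$, $v\in\mathcal V$, with independent noise variables. The variables are real-valued and comprise the predictors, the response $Y$, and any hidden variables. The induced directed graph may have cycles but has no self-loops. We write $pa$, $de$ and $scc$ for parents, descendants and SCCs.

Suppose that there are no hidden variables and that the only intervention target lies in an SCC $O\neq scc(Y)$ containing a child of $Y$. The stable blanket of \cite[Section~4.2]{Xiang26} is then the smallest set of predictors outside $O\cup de(O)$ that $\sigma$-separates $Y$ from the remaining predictors outside $O\cup de(O)$. In particular, it predicts $Y$ at least as well as any set that avoids $O\cup de(O)$.

\subsection{SCMs with One Intervention on a Cycle}

\begin{setting}\label{set}
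Consider an SCM that is uniquely solvable with respect to each SCC. Let $X^t$ be a predictor on a directed cycle, and put $O=scc(t)$, $\bar O=O\cup pa(O)$ and $d=|pa(t)|$. Let $\varepsilon=(\varepsilon_v)_{v\ne t}$. Assume that, for almost every $\varepsilon$ and all $b\in\R$, the assignments of $\mathcal V\setminus\{t\}$ together with $X^t=b$ have a unique solution $X(b)$, jointly measurable in $(b,\varepsilon)$. Assume also that $b\mapsto X^v(b)$ is real-analytic for $v\in O$. The response curve is
\[
\gamma:\R\to\R^d,\qquad \gamma(b)=X^{pa(t)}(b).
\]
\end{setting}

The variables in $\bar O\setminus O$ are not descendants of $X^t$, so they are constant in $b$. Hence $\gamma$ is analytic. Nothing is assumed about the noise distributions.

\begin{definition}[Admissible Intervention]
An intervention replaces the assignment of $X^t$ by $X^t=h(X^{pa(t)},\eta)$, where $h$ is Borel and $\eta$ is uniform on $[0,1]$ and independent of $\varepsilon$. It is admissible if \eqref{eq:root} almost surely has exactly one root $B$, and $B$ has a conditional Lebesgue density given $\varepsilon$. The law of the resulting solution $X(B)$ is an admissible environment.
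\end{definition}

An admissible intervention adds no edge to the graph. Under it, $X^O$ is almost surely a measurable function of the outside parents and the noise of $O$. This is the property used to prove the $\sigma$-separation Markov property \cite{Bongers21}, so the stable sets of \cite{Xiang26} remain stable. The definition of unique solvability in \cite{Bongers21} requires uniqueness for every value of the outside parents, whereas we require it for almost every value. The two requirements agree if $\bar O=O$, or if the outside parents take countably many joint values, each with positive probability. This covers both of our models for Figure~\ref{fig:1}.

\subsection{Measurability}

Let $\A$ be the set of real-analytic maps $\R\to\R^d$. It is a Borel subset of the Polish space $C^\infty(\R,\R^d)$, whose topology we use. Every probability measure on $\A$ is therefore inner regular with respect to compact sets. We also use the Lusin--Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \cite[Section~15.A]{Kechris95}.

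\section{Interventions on Cycles}

The aim is to select a point on each curve so that, after a null family of curves has been removed, no selected point lies on another curve. The selected points will define $h$. We start from a selection with the desired law and modify it repeatedly by small amounts, keeping that law fixed.

\subsection{Periodic Blinds}

Write $(u,z)$ for points of $\R^2$. A set is \emph{periodic} if it is invariant under $(u,z)\mapsto(u,z+1)$. The next proposition is a periodic form of the classical Venetian blind \cite{Falconer86}.

\begin{proposition}\label{prop:blind}
Let $s_1<s_2$, let $D\subset\R\setminus[s_1,s_2]$ be compact, and let $\delta>0$. There is a periodic open set $\Gamma\subset\R^2$, bounded in the coordinate $u$, such that
\begin{enumerate}[(i)]
\item every line with slope in $[s_1,s_2]$ meets $\Gamma$;
\item for each $s\in D$, the set of $z_0\in[0,1)$ for which the line $z=z_0+su$ meets $\overline\Gamma$ has measure at most $\delta$.
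\end{enumerate}
\end{proposition}

\begin{proof}
Put $\pi_s(u,z)=z-su$ and $e_r=-(1,s_1)+r(1,s_2)$, so that
\[
\pi_s(e_r)=(s-s_1)+r(s_2-s).
\]
Call $p+[0,\alpha]e_r$ the segment with starting point $p$, weight $\alpha$ and type $r>0$. For $s\in[s_1,s_2]$, its image under $\pi_s$ can only grow when $r$ increases. For $s\in D$, the image has length $\alpha|s-s_2|\,|r-r(s)|$, where $r(s)=(s-s_1)/(s-s_2)>0$.

Choose $M>1$ with $r(D)\subset[1/M,M]$, and put $\alpha=M/(s_2-s_1)$. Choose $1/M=r_0<\dots<r_n=M$ so finely that each $s\in D$ has an index $j(s)$ with
\[
\alpha|s-s_2|\,|r_{j(s)}-r(s)|\le\delta/2 .
\]
Let $F_0$ be one segment of weight $\alpha$ and type $r_0$. For $s\in[s_1,s_2]$, the interval $\pi_s(F_0)$ has length at least $\alpha r_0(s_2-s_1)=1$. To obtain $F_{j+1}$, cut the segments of $F_j$ into finitely many pieces, and replace each piece by the segment of type $r_{j+1}$ with the same starting point and weight. The total weight stays $\alpha$, and $\pi_s(F_{j+1})\supseteq\pi_s(F_j)$ for $s\in[s_1,s_2]$.

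Since $F_j$ is a finite union of segments, it has a compact neighborhood $N_j$ with $|\pi_s(N_j)|\le|\pi_s(F_j)|+\delta/2$ for all $s\in D$. Taking the pieces short enough puts $F_{j+1}$ in the interior of $N_j$, so we may arrange $N_{j+1}\subseteq N_j$. Then $|\pi_s(N_n)|\le|\pi_s(N_{j(s)})|\le\delta$ for $s\in D$. The set $\Gamma=\operatorname{int}(N_n)+\{0\}\times\Z$ has both properties.
\end{proof}

\subsection{Selections}

In this subsection, $\gamma$ has an arbitrary law $\mu$ on $\A$, and $\kappa(b\mid\gamma)$ is a fixed conditional Lebesgue density. We represent $\eta$ as a sequence of independent uniform coordinates, independent of $\gamma$.

\begin{definition}[Selection]
A selection is a real measurable function $B=B(\gamma,\eta)$ whose conditional density given $\gamma$ is $\kappa$. A variable or event is finitary if it depends only on $\gamma$ and finitely many coordinates of $\eta$. A random open set is the union of a family of bounded open boxes with rational corners, chosen measurably from finitely many coordinates of $\eta$ and without reference to $\gamma$.
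\end{definition}

A finitary selection exists by the quantile transform. We call a coordinate of $\eta$ \emph{fresh} if it has not yet been used.

\begin{proposition}\label{prop:move}
Let $B$ be a finitary selection. Let $T_\lambda$, $\lambda>0$, be finitary variables such that the law of $(\gamma,B,T_\lambda)$ does not depend on $\lambda$. Assume that $T_\lambda$ is rational-valued or is independent of $(\gamma,B)$. Then there are finitary selections $B_\lambda$ with $P(B_\lambda\ne B+\lambda T_\lambda)\to0$ as $\lambda\to0$.
\end{proposition}

\begin{proof}
Let $\kappa_\lambda$ be the conditional density of $B+\lambda T_\lambda$ given $\gamma$. In the first case, write $\kappa=\sum_q\kappa^q$, where $\kappa^q$ is the contribution of the event $T_\lambda=q$. Then $\kappa_\lambda(b\mid\gamma)=\sum_q\kappa^q(b-\lambda q\mid\gamma)$. In the second case, $\kappa_\lambda(b\mid\gamma)=\int\kappa(b-\lambda q\mid\gamma)P(T_\lambda\in dq)$. Translations are continuous in $L^1$, so in both cases $\kappa_\lambda\to\kappa$ in $L^1(\mu\otimes db)$.

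Using fresh coordinates, keep the value $B+\lambda T_\lambda$ with probability $\min(1,\kappa/\kappa_\lambda)$, evaluated at that value. Otherwise draw a value from the density proportional to $(\kappa-\kappa_\lambda)_+(\cdot\mid\gamma)$. The result is the required selection.
\end{proof}

\begin{proposition}\label{prop:steer}
Let $B$ be a finitary selection, and let $\psi:\R\to\R$ be an analytic function that depends measurably on $\gamma$. Let $\Gamma$ be a finitary choice among finitely many periodic open sets. Suppose that, on a finitary event $F$, every line of slope $\psi'(B)$ meets $\Gamma$. If $\zeta$ is fresh, there are finitary selections $B_\lambda$ such that, as $\lambda\to0$, $B_\lambda\to B$ in probability and
\[
P\left(F\cap\left\{\Big(\frac{B_\lambda-B}{\lambda},\ \frac{\psi(B_\lambda)}{\lambda}+\zeta\Big)\notin\Gamma\right\}\right)\longrightarrow0 .
\]
\end{proposition}

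\begin{proof}
The variable $Z=(\psi(B)/\lambda+\zeta)\bmod1$ is uniform and independent of $\gamma$ and the earlier coordinates. On $F$, let $T$ be the first rational, in a fixed enumeration, with $(T,Z+\psi'(B)T)\in\Gamma$. Off $F$, let $T=0$. The joint law of $\gamma$, the earlier coordinates, $Z$ and $T$ does not depend on $\lambda$. Moreover,
\[
\frac{\psi(B+\lambda T)}{\lambda}+\zeta=Z+\frac{\psi(B+\lambda T)-\psi(B)}{\lambda}\pmod 1 .
\]
For fixed $(\gamma,B,Z,T)$, the right-hand side tends to $Z+\psi'(B)T$. Since $\Gamma$ is open, both limits hold with $B+\lambda T$ in place of $B_\lambda$. Proposition~\ref{prop:move} completes the proof.
\end{proof}

A blind distinguishes curves by their slopes. We now iterate it to distinguish curves by any measurable property. For $k\ge d$, let $J^k\gamma(b)\in\R^{1+k}$ consist of $b$ and the first $k$ entries of
\[
\gamma_1(b),\dots,\gamma_d(b),\ \gamma_1'(b),\dots,\gamma_d'(b),\ \gamma_1''(b),\dots
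\]
Thus $J^d\gamma(\R)$ is the graph of $\gamma$. Given a Borel set $E\subseteq\A$ and a random open set $U\subseteq\R^{1+k}$, put
\[
\err_k(B,U)=P\big(\gamma\in E,\ J^k\gamma(B)\notin U\big)+P\big(\gamma\notin E,\ J^k\gamma(\R)\cap U\ne\emptyset\big).
\]

\begin{proposition}\label{prop:sep}
Let $E\subseteq\A$ be Borel and let $\delta>0$. Every finitary selection can be approximated arbitrarily well in probability by a finitary selection $B'$ such that $\err_d(B',U)<\delta$ for some random open set $U$.
\end{proposition}

\begin{proof}
Let $B$ be the given selection. We first make $\err_k$ small for a large $k$, and then reduce $k$ one step at a time.

\emph{Step 1: large $k$.} Choose a compact $K\subseteq\A\setminus E$ with $\mu(\A\setminus(E\cup K))<\delta/4$. The complement $U_k$ of $\bigcup_{\tilde\gamma\in K}J^k\tilde\gamma(\R)$ is open. For $\gamma\in E$ and $b\in\R$, the compact sets $\{\tilde\gamma\in K:J^k\tilde\gamma(b)=J^k\gamma(b)\}$ decrease with $k$. Their intersection is empty by analyticity, so they are eventually empty. Hence $\err_k(B,U_k)<\delta/2$ for some $k$.

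It remains to prove the following claim. Given $k\ge d$, a finitary selection $B$, a random open set $U\subseteq\R^{k+2}$ and $\beta>0$, there are a finitary selection $B'$, arbitrarily close to $B$, and a random open set $U'$ with
\begin{equation}\label{eq:descent}
\err_k(B',U')<\err_{k+1}(B,U)+5\beta .
\end{equation}

\emph{Step 2: boxes and a grid.} The last entry of $J^{k+1}\gamma$ is the derivative $\psi'$ of an entry $\psi$ of $J^k\gamma$. For $p\in\R^{1+k}$, let $p_b$ and $p_\psi$ be the coordinates corresponding to $b$ and $\psi$. Consider pairs of rational boxes
\[
R=R_0\times(s_1,s_2),\qquad R^+=R_0^+\times(s_1^+,s_2^+),\qquad \overline R\subset R^+ .
\]
Call a pair \emph{active} if $R^+$ is one of the boxes that form $U$. The inner boxes of the active pairs cover $U$. We can therefore fix a deterministic finite list of pairs such that, with probability less than $\beta$, the point $J^{k+1}\gamma(B)$ lies in $U$ but in no inner box of an active listed pair. From now on, only listed pairs are considered. Let $(-L,L)$ contain the first coordinates of all their boxes. Choose $L'$ with $P(\sup_{|b|\le L}|\psi'(b)|>L')<\beta$.

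Let $\zeta_0$ be fresh, and consider the grid $G=\rho(\zeta_0+\Z)$. The variable $T_\rho=(\zeta_0-B/\rho)\bmod1$ is uniform and independent of $(\gamma,B)$, and $B+\rho T_\rho\in G$. For small $\rho$, Proposition~\ref{prop:move} gives a finitary selection $B_1$, arbitrarily close to $B$, for which the event
\[
F=\{B_1\in G,\ J^{k+1}\gamma(B_1)\in R\text{ for some active pair}\}
\]
satisfies $P(\{J^{k+1}\gamma(B)\in U\}\setminus F)<2\beta$. Fix such a $\rho$. Let $n\ge1$ be a deterministic bound on the number of combinations of a listed pair and a point of $G\cap(-L,L)$.

\emph{Step 3: the new set.} For each pair, take the blind $\Gamma$ of Proposition~\ref{prop:blind} with slopes $[s_1,s_2]$, with $D=[-L',L']\setminus(s_1^+,s_2^+)$, and with tolerance $\beta/n$. Let $\zeta$ be fresh. Define $U'_\lambda$ as the union, over the active pairs and $g\in G\cap(-L,L)$, of the sets
\begin{equation}\label{eq:piece}
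\left\{p\in R_0:\ \Big(\frac{p_b-g}{\lambda},\ \frac{p_\psi}{\lambda}+\zeta\Big)\in\Gamma\right\}.
\end{equation}
On $F$, choose the first pair that witnesses $F$. Apply Proposition~\ref{prop:steer} to $B_1$ and the blind of this pair. Taking $g=B_1$ and using that $R_0$ is open, we obtain finitary selections $B_\lambda\to B_1$ with
\[
P\big(F\cap\{J^k\gamma(B_\lambda)\notin U'_\lambda\}\big)\to0 .
\]

\emph{Step 4: curves that miss $U$.} Condition on $\gamma$ and the coordinates used before $\zeta$. Suppose that $J^{k+1}\gamma(\R)$ misses $U$ and that $|\psi'|\le L'$ on $[-L,L]$. Fix an active pair and a grid point $g$. All points of \eqref{eq:piece} satisfy $|p_b-g|=O(\lambda)$. There are two cases.
\begin{enumerate}[(i)]
\item If $J^k\gamma(g)\notin R_0^+$, then $J^k\gamma(\R)$ misses \eqref{eq:piece} for small $\lambda$, by continuity.
\item If $J^k\gamma(g)\in R_0^+$, then $\psi'(g)\in D$, because $R^+\subseteq U$. Modulo one, the rescaled curve $u\mapsto\psi(g+\lambda u)/\lambda+\zeta$ equals
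\[
u\mapsto Z+\big(\psi(g+\lambda u)-\psi(g)\big)/\lambda
\]
with $Z$ uniform. For fixed $Z$, it converges to the line $Z+\psi'(g)u$, uniformly for bounded $u$. If this line misses $\overline\Gamma$, then so does the curve for small $\lambda$. The probability of meeting \eqref{eq:piece} thus has upper limit at most $\beta/n$.
\end{enumerate}
A union bound and the reverse Fatou lemma give
\[
\limsup_{\lambda\to0}P\big(J^{k+1}\gamma(\R)\cap U=\emptyset,\ J^k\gamma(\R)\cap U'_\lambda\neq\emptyset\big)\le2\beta .
\]
Together with Steps 2 and 3, this proves \eqref{eq:descent} for small $\lambda$.
\end{proof}

\subsection{Characterization of the Environments}

\begin{theorem}\label{thm:main}
Let $\gamma$ be any random element of $\A$, let $\kappa(b\mid\gamma)$ be any conditional density, and let $\eta$ be uniform and independent of $\gamma$. There is a Borel function $h:\R^d\times[0,1]\to\R$ such that $b=h(\gamma(b),\eta)$ almost surely has exactly one root $B$, and $B$ has conditional density $\kappa$ given $\gamma$.

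Moreover, let $\psi_1,\dots,\psi_r:\R\to\R$ be analytic functions that depend measurably on $\gamma$ and are almost surely nonconstant. Then $h$ can be chosen so that, for each $i$, the curve $\gamma$ is almost surely a measurable function of $(\psi_i(B),\eta)$.
\end{theorem}

\begin{proof}
Let $\gamma^\circ$ be the constant curve with value $\gamma(0)$. We carry out the construction for the average $\mu$ of the laws of $\gamma$ and $\gamma^\circ$, with $\kappa$ and the $\psi_i$ defined on all of $\A$. Statements that hold for $\mu$-almost every curve then apply to both $\gamma$ and $\gamma^\circ$. By Fubini's theorem, there is an $a\in\R^d$ such that $\psi_0=a^\top\gamma$ is nonconstant for $\mu$-almost every nonconstant curve.

Let $E_1,E_2,\dots$ list a countable base of $\A$, with each member repeated infinitely often. We seek a selection $B$, random open sets $U_n\subseteq\R^{1+d}$, and pairs of disjoint random open sets $W_{n,i},W'_{n,i}\subseteq\R$, for $0\le i\le r$. Each of the following requirements should fail with probability less than $2^{-n}$.
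\begin{itemize}
\item[$(a_n)$] If $\gamma\in E_n$, then $(B,\gamma(B))\in U_n$. If $\gamma\notin E_n$, then the graph of $\gamma$ misses $U_n$.
\item[$(b_{n,i})$] If $\psi_i$ is nonconstant, then $\psi_i(B)$ lies in $W_{n,i}$ when $\gamma\in E_n$, and in $W'_{n,i}$ when $\gamma\notin E_n$.
\end{itemize}
Any one requirement can be met by an arbitrarily small modification of a finitary selection. For $(a_n)$, this is Proposition~\ref{prop:sep}. For $(b_{n,i})$, apply Proposition~\ref{prop:steer} with $F=\{\psi_i'(B)\ne0\}$. Take $\Gamma=\R\times((0,\frac12)+\Z)$ on $E_n$ and $\Gamma=\R\times((\frac12,1)+\Z)$ off $E_n$. Let $W_{n,i}$ and $W'_{n,i}$ be the preimages of these two unions of intervals under $z\mapsto z/\lambda+\zeta$. The derivative of a nonconstant analytic function has countably many zeros, so $F$ holds almost surely when $\psi_i$ is nonconstant.

Once the sets in a requirement are fixed, its failure probability is upper semicontinuous in $B$ for convergence in probability. The strict bound therefore persists on a small closed ball in a complete metric for this convergence. We meet the requirements one at a time, choosing nested balls with radii tending to zero. Their centers are selections, and they converge to a variable $B$ that meets every requirement. Convergence in probability preserves the joint law with $\gamma$, so $B$ is a selection. We take it to be Borel.

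Let $\mathcal C$ be the Borel set of pairs $(\gamma,\eta)$ for which all requirements hold for all large $n$, and for which $\psi_0$ is nonconstant unless $\gamma$ is constant. By the Borel--Cantelli lemma, $\mathcal C$ has full measure. Fix $\eta$, and write $B_\gamma=B(\gamma,\eta)$. Let $\gamma\neq\tilde\gamma$ belong to the section $\mathcal C_\eta$. There are arbitrarily large $n$ with $\gamma\in E_n$ and $\tilde\gamma\notin E_n$. Hence $(a_n)$ gives
\begin{equation}\label{eq:private}
\tilde\gamma(B_\gamma)\ne\gamma(B_\gamma).
\end{equation}
We also have $\gamma(B_\gamma)\ne\tilde\gamma(B_{\tilde\gamma})$. If both curves are nonconstant, this follows from $(b_{n,0})$. Otherwise, by symmetry, we may assume that $\tilde\gamma$ is constant, and it follows from \eqref{eq:private}.

Thus $(\gamma,\eta)\mapsto(\gamma(B_\gamma),\eta)$ is injective on $\mathcal C$. By the Lusin--Souslin theorem,
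\[
h(c,\eta)=\begin{cases}B_{\tilde\gamma},&\text{if }c=\tilde\gamma(B_{\tilde\gamma})\text{ for some }\tilde\gamma\in\mathcal C_\eta,\\0,&\text{otherwise}\end{cases}
\]
defines a Borel function. Almost surely, both $\gamma$ and $\gamma^\circ$ belong to $\mathcal C_\eta$. Then $B_\gamma$ is a root. Let $b$ be any root. If the first case of the definition applies to $c=\gamma(b)$, then $b=B_{\tilde\gamma}$ and $\gamma(b)=\tilde\gamma(b)$. By \eqref{eq:private}, $\tilde\gamma=\gamma$ and $b=B_\gamma$. If the second case applies, then $b=0$. But $\gamma(0)=\gamma^\circ(B_{\gamma^\circ})$ falls under the first case, a contradiction. So the root is unique.

Finally, $(b_{n,i})$ makes $(\gamma,\eta)\mapsto(\psi_i(B),\eta)$ injective on the part of $\mathcal C$ where $\psi_i$ is nonconstant. Its Borel inverse recovers $\gamma$.
\end{proof}

\begin{corollary}\label{cor:risk}
In Setting~\ref{set}, the admissible environments are exactly the laws of $X(B)$ for which $B$ has a conditional density given $\varepsilon$ that depends on $\varepsilon$ only through $\gamma$. For every measurable function $\ell$ of the variables that is bounded below,
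\begin{equation}\label{eq:risk}
\sup_{e\text{ admissible}}\E_e[\ell(X)]=\E\Big[\esssup_{b\in\R}\ \E\big[\ell(X(b))\mid\gamma\big]\Big],
\end{equation}
where the essential supremum refers to Lebesgue measure.
\end{corollary}

\begin{proof}
An almost surely unique root of \eqref{eq:root} is a measurable function of $(\gamma,\eta)$, by the Lusin--Souslin theorem. Its conditional law given $\varepsilon$ therefore depends only on $\gamma$. Theorem~\ref{thm:main} gives the converse.

Define $\bar\ell(b,\gamma)=\E[\ell(X(b))\mid\gamma]$ using a regular conditional law of $\varepsilon$. The environment with density $\kappa$ has risk $\E\int\bar\ell(b,\gamma)\kappa(b\mid\gamma)\,db$, which proves the upper bound. For the lower bound, take $\kappa(\cdot\mid\gamma)$ to be the standard normal density conditioned on the set where $\bar\ell(b,\gamma)>\min\{n,\esssup\bar\ell(\cdot,\gamma)\}-1/n$, and let $n\to\infty$.
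\end{proof}

Taking $\ell$ to be the loss of a predictor gives its worst-case risk. Under hard interventions, the corresponding quantity is $\sup_b\E[\ell(X(b))]$. In \eqref{eq:risk}, the worst value of $b$ is instead chosen after the curve has been drawn.

\begin{example}
Analyticity cannot be replaced by infinite differentiability. Let $\chi(b)=e^{-1/b}$ for $b>0$ and $\chi(b)=0$ otherwise. Let $\gamma(b)=\xi_1\chi(-b)+\xi_2\chi(b)$, with independent fair bits $\xi_1,\xi_2$. For fixed $\eta$, the number of negative roots depends only on $\xi_1$, and the number of nonnegative roots depends only on $\xi_2$. If their sum is always one, both are constant. Hence the event $B<0$ is independent of $\gamma$.
\end{example}

\section{Stable Blanket in Revealing SCMs}

\subsection{Revealing SCMs}

The strength of an intervention depends on what the response curve says about the noise. In a linear model, the curves are parallel lines, and one point of a curve already determines it. Nonlinear curves usually contain more information.

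\begin{definition}[Revealing SCM]
An SCM in Setting~\ref{set} is revealing if, almost surely, the functions $X^v(\cdot)$, $v\in O$, are nonconstant and $(X^v(\cdot))_{v\in\bar O}$ is a measurable function of $\gamma$.
\end{definition}

\begin{example}
On the left graph of Figure~\ref{fig:1}, let $X^1=-Y^3+\varepsilon_1$, and let every other variable be the cube of its parent plus noise. The composition around the cycle is decreasing, so the solution is unique. With $t=2$, all $X^v(\cdot)$ are nonconstant polynomials. For such polynomials, $P^3-Q^3=(P-Q)(P^2+PQ+Q^2)$ is constant only if $P=Q$. Thus $\gamma=X^1(\cdot)$ determines $Y(\cdot)$, then $X^4(\cdot)$, and then $X^3(\cdot)$. The model is revealing for every noise distribution.
\end{example}

The same property holds generically on every graph.

\begin{proposition}\label{prop:generic}
Let $X^v=f_v(X^{pa(v)})+\varepsilon_v$ for $v\in O'=O\setminus\{t\}$. Let the $f_v$ be independent Gaussian random functions, with arbitrary means, whose paths are analytic and whose finite-dimensional distributions are nondegenerate. For almost every draw of these functions, any SCM in Setting~\ref{set} with these assignments is revealing.
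\end{proposition}

For instance, one may add $e^{-|x|^2}\sum_\alpha a_\alpha\xi_\alpha x^\alpha$ to given analytic mechanisms, with independent standard normal $\xi_\alpha$ and sufficiently small, rapidly decreasing $a_\alpha>0$. If the original assignments of $O$ form a contraction in the maximum norm, then so do the perturbed ones with high probability. The conditions on $O$ in Setting~\ref{set} then follow from the contraction principle and the analytic implicit function theorem.

\begin{proof}
We use the following fact \cite[Proposition~6.11]{Azais09}. A $C^1$ Gaussian field from an open subset of $\R^m$ to $\R^{m'}$, where $m'>m$, almost surely has no zero if its value at each point is nondegenerate. Consider a finite system of assignment equations in which each $f_v$ is evaluated at pairwise distinct arguments. By this fact, the system almost surely has no such solution if it has more equations than unknowns. Only countably many systems occur below.

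Let $\omega\in\R^r$ collect the values of the nodes in $\bar O\setminus O$ and the noise of $O'$. A \emph{branch} is an analytic map $x:\R\to\R^{\bar O}$ with $x_t(b)=b$ that solves the assignments of $O'$ for a fixed $\omega$. For $Z\subseteq\bar O$, let $Z^+$ be the set of nodes of $O'$ that have a parent in $Z$.

First, suppose that the set $Z$ of nonconstant coordinates of a branch is a proper subset of $O$. We have $t\in Z$ and $Z\setminus\{t\}\subseteq Z^+$. The inclusion is strict because $O$ is strongly connected. Choose rationals $b_1,\dots,b_n$ such that the vectors $x_{pa(v)}(b_i)$ are distinct for each $v\in Z^+$. The assignments of $Z^+$ at these points give $n|Z^+|$ equations. The unknowns are $\omega$, the constant coordinates in $O$, and the values $x_v(b_i)$ for $v\in Z\setminus\{t\}$. There are at most $n(|Z^+|-1)+r+|O|$ of them. Taking $n$ large shows that, almost surely, every coordinate in $O$ of every branch is nonconstant.

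Second, suppose that distinct branches $x,\tilde x$ agree on $pa(t)$. Let $Z\ne\emptyset$ be the set of coordinates in which they differ as functions. Follow a shortest directed path from $Z$ to $t$ whose nodes after the first lie in $O$. Since $Z$ avoids $pa(t)\cup\{t\}$, this path contains a node of $Z^+\setminus Z$.

Choose rationals $b_1,\dots,b_n$ so that the $n$ vectors $x_{pa(v)}(b_i)$ are distinct for each $v\in O'$, and the $2n$ vectors $x_{pa(v)}(b_i),\tilde x_{pa(v)}(b_i)$ are distinct for each $v\in Z^+$. By the first part and analyticity, each successive $b_i$ only has to avoid a discrete set. The assignments of $O'$ for $x$ and of $Z^+$ for $\tilde x$ give $n(|O'|+|Z^+|)$ equations. As unknowns, take $\omega,\tilde\omega$, the values $x_v(b_i)$ for $v\in O'$, and the values $\tilde x_v(b_i)$ for $v\in Z^+\cap Z$. These determine the remaining values: $\tilde x_v=x_v$ for $v\notin Z$, and $\tilde x_v=x_v+\tilde\varepsilon_v-\varepsilon_v$ for $v\in(O'\cap Z)\setminus Z^+$. There are at most $n(|O'|+|Z^+|-1)+2r$ unknowns, so we obtain a contradiction for $n>2r$.

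Almost surely, a branch is therefore determined by its coordinates in $pa(t)$. The dependence is measurable by the Lusin--Souslin theorem.
\end{proof}

\subsection{Invariant Sets}

Stability in \cite{Xiang26} is a graphical property and applies to all mechanisms at once. The following requirement is weaker, because every mechanism except that of $X^t$ is fixed.

\begin{definition}[Invariant Set]
A set $S$ of predictors is invariant for a given SCM if a single Markov kernel $Q$ is a version of the conditional law of $Y$ given $X^S$ in every admissible environment.
\end{definition}

Let $P_0$ be the environment in which $X^t$ is an independent standard normal variable. We call $Y$ \emph{undetermined} if, under $P_0$, its conditional law given all predictors is almost surely not a point mass. This holds, for example, if the observed variables have a joint Lebesgue density under $P_0$.

\begin{theorem}\label{thm:exact}
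Consider a revealing SCM in which $Y$ is undetermined.
\begin{enumerate}[(i)]
\item If $O=scc(Y)$, then no set of predictors is invariant.
\item If $O\neq scc(Y)$ contains a child of $Y$ and $S$ is invariant, then the law of $X^S(b)$ is the same for almost all $b$.
\end{enumerate}
\end{theorem}

In case (ii), suppose that there are no hidden variables and that each descendant of $X^t$ responds to hard interventions, in the sense that its law is not the same for almost all $b$. Then every invariant set avoids $O\cup de(O)$. Consequently, no set that is invariant for the given mechanisms predicts better than the stable blanket.

\begin{proof}
Let $S$ be invariant with kernel $Q$. Since $Y$ is undetermined, $Q(\cdot\mid X^S)$ is $P_0$-almost surely not a point mass. Put $w_a(y)=\arctan(y-a)$. If a probability measure $Q'$ is not a point mass, then for each $y$ the analytic function $a\mapsto\int w_a\,dQ'-w_a(y)$ is not identically zero. Indeed, its derivative is a multiple of the convolution of $Q'-\delta_y$ with the Cauchy density, whose Fourier transform has no zeros. By Fubini's theorem, we can fix $w=w_a$ such that $m(x)=\int w(y)Q(dy\mid x)$ satisfies
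\begin{equation}\label{eq:never}
P_0\big(m(X^S)=w(Y)\big)=0 .
\end{equation}

For bounded measurable $g$, the function $\ell=(w(Y)-m(X^S))g(X^S)$ has mean zero in every admissible environment. Applying \eqref{eq:risk} to $\ell$ and $-\ell$ shows that, for almost every $\gamma$, the function $b\mapsto\E[\ell(X(b))\mid\gamma]$ is almost everywhere constant.

In both cases $Y$ belongs to $\bar O$, so $y_b=w(Y(b))$ is determined by $\gamma$. Let $P_b^\gamma$ be the conditional law of $X^S(b)$ given $\gamma$. Letting $g$ run through a countable measure-determining family, we find that for almost every $\gamma$ there is a signed measure $\nu$ such that
\[
(y_b-m)\,dP^\gamma_b=d\nu\qquad\text{for almost all }b .
\]
By \eqref{eq:never}, also $P^\gamma_b(m=y_b)=0$ for almost all $b$. For these $b$, the measure $P_b^\gamma$ is equivalent to $|\nu|$, and $dP^\gamma_b=d\nu/(y_b-m)$.

In case (ii), $y_b$ does not depend on $b$. Hence $P_b^\gamma$ is the same for almost all $b$, and averaging over $\gamma$ proves the claim.

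In case (i), $y_b$ is a nonconstant continuous function of $b$. We can therefore choose three of these values of $b$ that give distinct $y_1,y_2,y_3$. We have $\int d\nu/(y_i-m)=1$ for each $i$. Taking the second divided difference gives
\[
\int\frac{d\nu}{(y_1-m)(y_2-m)(y_3-m)}=0 .
\]
However, each factor $y_i-m$ has the sign of $d\nu/d|\nu|$ almost everywhere, and $\nu\ne0$. The integral is thus positive, a contradiction.
\end{proof}

\subsection{Approximate Invariance}

A set that is not invariant could still be useful if its regression function changed only slightly. For sets that meet the intervened component, the next theorem rules this out. Write $\mathcal R_e(m)=\E_e[(Y-m(X^S))^2]$, and let $\mathcal R_e^*=\inf_m\mathcal R_e(m)$ be the best risk attainable from $X^S$ in environment $e$.

\begin{theorem}\label{thm:split}
Consider a revealing SCM in which $O$ contains $Y$ or a child of $Y$. Let $P$ be an admissible environment with $\E_P[Y^2]<\infty$, and let $\delta>0$. There are admissible environments $P_1,\dots,P_N$ whose average is exactly $P$ and such that
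\[
\frac1N\sum_{e=1}^N\E_e\big[\operatorname{Var}_e(Y\mid X^j)\big]\le\delta\qquad\text{for every }j\in O .
\]
Consequently, for every set $S$ that meets $O$ and every regression function $m$,
\[
\sup_e\big(\mathcal R_e(m)-\mathcal R^*_e\big)=\sup_e\mathcal R_e(m),
\]
where $e$ ranges over the admissible environments with $\E_e[Y^2]<\infty$.
\end{theorem}

\begin{proof}
Realize $P$ by Theorem~\ref{thm:main}, taking the functions $X^j(\cdot)$, $j\in O$, as the $\psi_i$. The response $Y(B)$ is a function of $(\gamma,\eta)$, and hence of $(X^j,\eta)$ for each $j\in O$. Let $I_n$ consist of the first $n$ binary digits of $\eta$. Conditioning on a value of $I_n$ gives an admissible intervention, since this is an event of positive probability that involves only $\eta$. The resulting $N=2^n$ environments average to $P$. By martingale convergence, $\E[Y\mid X^j,I_n]\to Y$ in $L^2$, which gives the first claim for large $n$.

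If $S$ meets $O$, then the average of $\mathcal R_e(m)-\mathcal R_e^*$ over these environments is at least $\mathcal R_P(m)-\delta$. Since $P$ and $\delta$ are arbitrary and $\mathcal R_e^*\ge0$, the second claim follows.
\end{proof}

On the left graph of Figure~\ref{fig:1}, for example, $X^2$ alone can predict $Y$ almost perfectly within the environments, while the two variables are arbitrarily close to independent in the pooled data. It suffices to take for $P$ an independent intervention on $X^2$ with very small variance, in the cubic model with Gaussian noise.

\section{Piecewise Smooth Interventions}

The functions $h$ of Theorem~\ref{thm:main} are highly irregular, even when the distributions that they produce are smooth. We now show that this is unavoidable, and that it can decide whether the stable blanket is optimal.

Consider the right graph of Figure~\ref{fig:1}. Let $Y$ be uniform on $\{0,1\}$, and let
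\begin{equation}\label{eq:model}
X^1=f_Y(X^2-\Theta)+\xi_1,\qquad X^2=X^1/4+\xi_2,\qquad f_y(u)=\sin u+yu .
\end{equation}
Here $\xi_1,\xi_2$ are standard normal and $\Theta$ is uniform on $[0,2\pi n]$, for a positive integer $n$. These variables and $Y$ are independent, and $(\Theta,\xi_1)$ is the noise of $X^1$. Since $|f_y'|\le2$, the solution is unique. The model satisfies Setting~\ref{set} with $t=2$, and its stable blanket is empty.

\begin{theorem}\label{thm:example}
For every $\delta>0$, there are $n$ and $A$ such that the model \eqref{eq:model} has the following properties.
\begin{enumerate}[(i)]
\item The classifier $\mathbf 1\{|X^1|>A\}$ has error at most $\delta$ under every intervention with an almost surely unique solution for which each $h(\cdot,\eta)$ is $C^1$ outside a locally finite set. This includes the original model and all hard interventions.
\item For every $\tau>0$, there is an admissible environment in which every classifier based on $(X^1,X^2)$ has error at least $1/2-\tau$. In this environment, $(X^1,X^2)$ has a smooth positive density given $Y$.
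\end{enumerate}
In particular, the minimax error over admissible environments is $1/2$, and the stable blanket attains it.
\end{theorem}

\begin{proof}
Let $\varphi$ be the standard normal density.

(i) Condition on $\eta$, and write $h(c)=h(c,\eta)$. Given $Y=y$ and $\Theta$, a value $c$ of $X^1$ belongs to a solution exactly when $\xi_1=c-f_y(h(c)-\Theta)$. By uniqueness and the change-of-variables formula, $X^1$ has the conditional density
\[
p_y(c)=\E\Big[\varphi\big(c-f_y(h(c)-\Theta)\big)\,\big|1-f_y'(h(c)-\Theta)h'(c)\big|\Big]
\]
given $Y=y$. For a uniform angle $\vartheta$, symmetry gives
\[
\E|1-a\cos\vartheta|=\E\max(1,|a\cos\vartheta|)\ge\max(1,2|a|/\pi)\ge(1+|a|)/3 .
\]
Hence $p_0(c)\ge\varphi(A+1)(1+|h'(c)|)/3$ for $|c|\le A$. On the other hand,
\[
\int_\R\varphi(c-u-\sin u)\,du\le\int_\R\varphi\big((|u|-1)_+\big)\,du<2,
\]
so $p_1(c)\le2(1+|h'(c)|)/(\pi n)$. It follows that $p_1\le2p_0/(n\varphi(A+1))$ on $[-A,A]$. Therefore
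\[
P(|X^1|\le A\mid Y=1)\le\frac{2}{n\varphi(A+1)},\qquad P(|X^1|>A\mid Y=0)\le P(|\xi_1|>A-1).
\]
Neither bound depends on $h$. Choose first $A$ and then $n$ so that both are at most $\delta$.

(ii) The response curve is $\gamma(b)=f_Y(b-\Theta)+\xi_1$. It determines $Y$, because it is bounded exactly when $Y=0$. Let $Z$ be an independent standard normal variable, and let $\kappa$ be the conditional density of $\Theta+\tau Z$ given $\gamma$. In the environment provided by Theorem~\ref{thm:main}, the pair $(\gamma,B)$ has the law of $(\gamma,\Theta+\tau Z)$. Thus $(Y,X^1,X^2)$ has the law of
\[
\big(Y,\ \xi_1+\sin(\tau Z)+Y\tau Z,\ \Theta+\tau Z\big).
\]
Given $Y=y$, its density at $(X^1,X^2)=(c,b)$ is
\[
\frac{1}{2\pi n\tau}\int_{b-2\pi n}^{b}\varphi(u/\tau)\,\varphi(c-f_y(u))\,du,
\]
which is smooth and positive. Given $(\Theta,Z)$, the two classes differ only by a shift $\tau Z$ of a standard normal variable. Their total variation distance is therefore at most $\tau\E|Z|/\sqrt{2\pi}\le\tau$. Every classifier has error at least $(1-\tau)/2$, while a constant classifier has error $1/2$ in every environment.
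\end{proof}

\section{Discussion}

We have characterized what one intervention on a cycle can do to a fixed analytic model. For revealing models, treating an SCC as a unit is necessary even if all other mechanisms are known, and a predictor set that meets the intervened SCC of $Y$ or of a child is not even approximately stable. A general improvement of the cyclic stable blanket must therefore restrict the unknown interventions themselves, or rely on special mechanisms such as linear ones. Smoothness of the fixed mechanisms and of the observed densities is not enough. Theorem~\ref{thm:example} shows that a restriction on the interventions can bring the largest possible gain.

The results have several limits. We use unique solvability in the almost sure sense of Section~2.2, and we do not claim that the constructed equilibria are reached by a natural dynamics. Corollary~\ref{cor:risk} allows arbitrary hidden variables, but Section~4 does not treat components that are linked to $Y$ only through hidden common causes. Finally, we do not claim that the stable blanket is minimax in every model. Formula \eqref{eq:risk} reduces that question to an optimization over predictors alone, and it would be useful to know when this problem can be solved from data.

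\end{document}
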